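# Can determinantal survey sampling beat stratification?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We select $n$ among $N$ observations and judge a design by the total variance of the Horvitz-Thompson estimator of the mean of a $d$-dimensional summary. Let the summary be uniform on a cube, the weights equal, $n$ large, and $N$ a sufficiently large multiple of $n$. For every $d\ge2$, some determinantal design then improves on the best stratification by a fixed proportion. Asymptotically, this proportion is at most 7.8% for $d=2,3$, and it goes to zero as $d$ grows. The planar bound and the high-dimensional limit hold for all fixed-size strongly Rayleigh designs. They follow from non-asymptotic variance bounds that also cover unequal weights and other densities.

## 1 Introduction

Suppose that a data set $O_1,\dots,O_N$ is too large to be analyzed in full, that a summary $V_i$ of each $O_i$ is known, and that $n$ observations must be picked on the basis of the summaries. Chambaz, Joly and Mary (2018) carry out targeted inference in this setting. They introduce general determinantal designs and then, for tractability, keep only stratified ones built on a finitely valued summary. A continuous summary can be cut into strata too. But a determinantal design has far more freedom than a partition. Does this freedom buy anything, and how much?

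We answer for equal weights and a summary uniform on $[0,1]^d$. We let $n$ divide $N$, with $n\to\infty$ and $N/n\to\infty$ (faster than $\log N$ if $d=2$).

- For every $d\ge2$, the best stratification is beaten by a fixed proportion.
- No determinantal design gains more than 7.8%, 7.8%, 7.0% and 4.9% in dimensions 2, 3, 4 and 8.
- No strongly Rayleigh design gains more than 7.8% in the plane, or more than $O(\log d/d)$ in dimension $d$.

For a high-dimensional Gaussian summary, we find the exact limit of the optimum.

The search for optimal determinantal designs was started by Loonis and Mary (2019). In numerical integration, stratification gives a variance of order $n^{-1-2/d}$ (Haber, 1966). Particular determinantal kernels are analyzed by Bardenet and Hardy (2020), Tran et al. (2026) and Kordyukov (2026), among others. These works give rates, or constants for a given kernel. The only bound on the constant that we know to hold for all kernels comes from the Sen-Yates-Grundy formula, and it leaves room for a gain of one half in every dimension.

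Section 2 sets up the comparison. Section 3 improves on stratification, and Section 4 limits the improvement. Section 5 treats uniform and Gaussian summaries. Section 6 contains the proofs.

## 2 Template for comparing survey sampling designs

Section 2.1 defines the criterion and Section 2.2 the competing designs. We write $|\cdot|$ for the Euclidean norm and $W_2$ for the quadratic Wasserstein distance.

### 2.1 The imbalance of a design

Fix $V_1,\dots,V_N\in\mathbb R^d$. A design $P^s$ is the law of a vector $\eta\in\{0,1\}^N$. All our designs have fixed size $\sum_i\eta_i=n$ and inclusion probabilities $\pi_i=P^s(\eta_i=1)>0$. The *imbalance* of $P^s$ is
$$\Delta=\frac1n\,E_{P^s}\Big|\sum_{i=1}^N(\eta_i-\pi_i)V_i\Big|^2.\tag{0.1}$$

Under equal weights $\pi_i=n/N$, this is $n$ times the total variance of the Horvitz-Thompson estimator $P_n^{HT}V$. Under weights $\pi_i=nh(V_i)/N$, the same holds once $V_i/h(V_i)$ replaces $V_i$ in (0.1).

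To see its role in inference, take independent and identically distributed observations and an equally weighted design that depends only on the summaries. Let $f$ be a square integrable influence function with $E[f(O)|V]=\beta_0+\langle\beta,V\rangle$. Conditioning on the summaries gives
$$nE\big[\operatorname{Var}_{P^s}P_n^{HT}f\big]=\Big(1-\frac nN\Big)E\big[\operatorname{Var}(f(O)|V)\big]+\frac1nE\Big[\operatorname{Var}_{P^s}\sum_i\eta_i\langle\beta,V_i\rangle\Big].$$
Only the last term depends on the design, and its sum over an orthonormal basis of directions $\beta$ is $E[\Delta]$. It is the whole variance when $f$ depends on $V$ only. Otherwise, for a good design, it is a lower-order correction.

Given a reference density $\mu$ on $\mathbb R^d$, we set throughout
$$w=W_2\Big(\frac1n\sum_i\pi_i\operatorname{Dirac}(V_i),\ \mu\Big).$$

### 2.2 Three families of designs

**Stratified designs.** If $n$ divides $N$, split the units into $n$ strata of equal size and draw one unit uniformly from each, independently. Simple random sampling within larger strata, with proportional allocation, is a mixture of such designs and cannot do better than the best of them.

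**Determinantal designs.** Let $u_1,\dots,u_N\in\mathbb C^n$ be such that the matrices $E_i=u_iu_i^*$ sum to the identity. Their Gram matrix $K$ is a projection of rank $n$. The design includes a set $I$ of units with probability $\det K_{|I}$. Since $\operatorname{Cov}(\eta_i,\eta_j)=\pi_i1\{i=j\}-|K_{ij}|^2$,
$$\operatorname{Var}\sum_i\eta_ib_i=\sum_i\pi_ib_i^2-\operatorname{tr}\Big(\sum_ib_iE_i\Big)^2\qquad(b\in\mathbb R^N).\tag{0.2}$$

**Strongly Rayleigh designs.** These are the designs whose generating polynomial $g(z)=E\prod_iz_i^{\eta_i}$ does not vanish when all $z_i$ have positive imaginary part. They include the determinantal designs (Borcea, Brändén and Liggett, 2009), and the conditional Poisson and Sampford designs (Brändén and Jonasson, 2012).

The three families are nested. We denote by $\Delta^{\rm st}\ge\Delta^{\rm det}\ge\Delta^{\rm SR}$ their least imbalances under equal weights.

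The imbalance of a stratified design is the mean squared distance from a summary to the mean of its stratum. Define
$$q_n=\min_{c_1,\dots,c_n}W_2\Big(\mu,\frac1n\sum_j\operatorname{Dirac}(c_j)\Big).$$
Transportation polytopes with integer margins have integer vertices. So $\sqrt{\Delta^{\rm st}}$ is the same minimum with the empirical measure of the summaries in place of $\mu$. By the triangle inequality,
$$\big|\sqrt{\Delta^{\rm st}}-q_n\big|\le w.\tag{0.3}$$
When $\mu$ is uniform on $[0,1]^d$, the limit $s_d=\lim_n n^{2/d}q_n^2$ exists and lies in $(0,\infty)$ (Quattrocchi, 2024, Proposition 6.1).

## 3 Improving on the best stratification

In the plane, hexagonal strata are asymptotically the best. The next result does not require knowing the best strata.

**Proposition 0.1.** *Let $d\ge2$ and let $\mu$ be uniform on $[0,1]^d$. There exist $\gamma_d>0$ and $n_d$ with the following property. If $n$ divides $N$ and $\min(n,N/n)\ge n_d$ then, for any $V_1,\dots,V_N$, some equally weighted determinantal design satisfies*
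$$\sqrt\Delta\le\big(q_n^2-\gamma_dn^{-2/d}\big)^{1/2}+w.$$
*Its kernel is real and block diagonal, with blocks of rank one or two.*

The construction mixes two neighboring strata near their common wall. This increases the variance across the wall and decreases it along the wall. When the mixing is spread over $J$ dyadic distances from the wall, the loss is proportional to $J$ and the gain to $J^2$. The mechanism resembles the quantum code that stores two bits in one qubit (Ambainis et al., 2002).

The constant $\gamma_d$ that we obtain is very small. A more visible gain occurs for an infinite population with $V$ uniform on the unit sphere of $\mathbb R^3$. A stratum of probability $1/n$ has a mean of norm at most $1-1/n$, the value for a cap. So every stratification has imbalance at least $2/n-1/n^2$. The spherical ensemble (Krishnapur, 2009) has $|K(x,y)|^2=n^2((1+\langle x,y\rangle)/2)^{n-1}$, and its imbalance is
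$$2n\int_0^1t^{n-1}(1-t)\,dt=\frac2{n+1}.$$
This is smaller for every $n\ge2$.

## 4 Limits to the improvement

This section states two lower bounds. Both hold for all $n$, $N$, summaries and inclusion probabilities.

### 4.1 A bound of Lieb-Thirring type

Define
$$C_d=\int_{\mathbb R^d}(1-|x|^2)_+^{3/2}dx=\frac{\pi^{d/2}\,\Gamma(5/2)}{\Gamma((d+5)/2)},\qquad \kappa_d=\frac d{d+3}\Big(\frac3{d+3}\Big)^{3/d}C_d^{-2/d}.$$

**Proposition 0.2.** *Let $\mu$ be a bounded density with compact support. Every determinantal design satisfies*
$$\big(\sqrt\Delta+w\big)^2\ge\kappa_d\,n^{-2/d}\Big(\int\mu^3\Big)^{-1/d}.$$
*If $d=2$, so does every strongly Rayleigh design, with $\kappa_2=(3/5)^{3/2}/\pi$.*

### 4.2 A bound of Shannon type

Let $H(\mu)=-\int\mu\log\mu$ be the differential entropy.

**Proposition 0.3.** *Let $\mu$ be a bounded density with finite second moment. Every strongly Rayleigh design satisfies*
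$$\big(\sqrt\Delta+w\big)^2\ge\frac d{2\pi e}\,e^{2H(\mu)/d}\,n^{-2/d}.$$

The right-hand side is Shannon's (1959) lower bound on the distortion of a quantizer with $n$ values. A strongly Rayleigh design obeys it although it need not come from any partition.

## 5 Examples: uniform and Gaussian summaries

### 5.1 A uniform summary

Let $G_d$ be the infimum of $d^{-1}\int_C|x|^2dx$ over the Voronoi cells $C$, centered at 0, of lattices of covolume one. It is known that $2\pi eG_d=1+O(\log d/d)$ (Zamir and Feder, 1996).

**Proposition 0.4.** *Fix $d\ge2$ and let $V_1,\dots,V_N$ be independent and uniform on $[0,1]^d$. Assume that $n$ divides $N$, that $n\to\infty$ and that $n/N\to0$. If $d=2$, assume also that $n\log N/N\to0$. Then*
$$\frac{\kappa_d}{dG_d}-o_P(1)\le\frac{\Delta^{\rm det}}{\Delta^{\rm st}}\le1-\frac{\gamma_d}{s_d}+o_P(1),\qquad\frac{\Delta^{\rm SR}}{\Delta^{\rm st}}\ge\frac1{2\pi eG_d}-o_P(1).$$
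*If $d=2$, the first lower bound also holds for $\Delta^{\rm SR}/\Delta^{\rm st}$.*

Table 0.1 evaluates these bounds with the second moments of classical lattices (Conway and Sloane, 1999, Chapter 21).

| $d$ | lattice | $dG_d$ at most | $\kappa_d$ at least | determinantal gain at most | strongly Rayleigh gain at most |
|---|---|---|---|---|---|
| 2 | $A_2$ | 0.16038 | 0.14793 | 7.8% | 7.8% |
| 3 | $A_3^*$ | 0.23563 | 0.21733 | 7.8% | 25.5% |
| 4 | $D_4$ | 0.30642 | 0.28499 | 7.0% | 23.6% |
| 8 | $E_8$ | 0.57346 | 0.54555 | 4.9% | 18.4% |

**Table 0.1.** Asymptotic bounds on the proportion of $\Delta^{\rm st}$ that a design can remove.

We do not determine the exact gain for any fixed $d\ge2$. The bounds also say nothing about designs outside the strongly Rayleigh family.

### 5.2 A high-dimensional Gaussian summary

Here the optimum is identified, and stratification attains it.

**Proposition 0.5.** *Let $V_1,\dots,V_N$ be independent standard Gaussian vectors in $\mathbb R^d$. Assume that $n$ divides $N$ and that, as $d\to\infty$, $\log n/d\to\varrho\in(0,\infty)$ and $\log N/d\to\infty$. Then $\Delta^{\rm st}/d$, $\Delta^{\rm det}/d$ and $\Delta^{\rm SR}/d$ all converge in probability to $e^{-2\varrho}$.*

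## 6 Proofs

### 6.1 Proof of Proposition 0.1

Dilate the cube and the summaries by $n^{1/d}$. The cube becomes a cube $Q$ of volume $n$. The least cost of transporting Lebesgue measure on $Q$ to $n$ unit masses is $\mathcal E=n^{1+2/d}q_n^2$. It satisfies $\mathcal E\le M_dn$ for a constant $M_d$.

**The optimal partition.** Take optimal points $c_1,\dots,c_n$. The optimal transport map $\tau$ is constant on the cells of a power diagram (Aurenhammer, Hoffmann and Aronov, 1998). These cells are convex polytopes, and
$$\langle\tau(x)-\tau(x'),x-x'\rangle\ge0\tag{0.4}$$
for all $x,x'$ interior to cells.

The points $c_j$ are distinct. Otherwise a cell would have integer volume at least 2, and cutting it into parallel slices of volume one, each sent to its centroid, would lower the cost. So there are $n$ cells of volume one. By optimality, the $c_j$ are their centroids.

**Many cells have a large wall.** Let $R$ be a large constant depending only on $d$. For $n$ large, $Q$ contains at least $n/(16R)^d$ disjoint open balls $B(z,4R)$. At least half of them satisfy
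$$\int_{B(z,4R)}|\tau(x)-x|^2dx\le2M_d(16R)^d.\tag{0.5}$$

Fix such a ball. We claim that $|\tau(x)-x|\le R/4$ for all $x\in B(z,3R)$ interior to a cell. The argument is a standard one for monotone maps (see Bouchitté, Jimenez and Rajesh, 2007). Suppose that the claim fails at $x$. Let $u$ be the unit vector along $\tau(x)-x$, and set $\delta=R/16$. For almost all $x'\in B(x+\delta u,\delta/4)$, (0.4) gives
$$\langle\tau(x')-x',x'-x\rangle\ge\langle\tau(x)-x,x'-x\rangle-|x'-x|^2\ge3\delta^2-\tfrac{25}{16}\delta^2.$$
Hence $|\tau(x')-x'|\ge\delta$. The integral in (0.5) is then at least a constant times $R^{d+2}$, which is impossible for $R$ large.

Consequently, a cell that meets $B(z,R)$ has its centroid in $B(z,5R/4)$, and its part in $B(z,3R)$ lies within $R/4$ of this centroid. By convexity the whole cell does. It is thus contained in $B(z,2R)$ and has diameter at most $R/2$.

Let $C_+$ be a cell containing $z$. All its neighbors meet $B(z,R)$, so their number is at most the volume of $B(z,2R)$. By the isoperimetric inequality, one neighbor $C_-$ shares with $C_+$ a wall whose $(d-1)$-volume is bounded below. This wall is convex and has bounded diameter, so it contains a $(d-1)$-ball of radius bounded below.

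Each of $C_\pm$ has volume one and bounded diameter. So each contains a point whose distance to the hyperplane of the wall is bounded below. Take the convex hulls of these points with the $(d-1)$-ball. We obtain $r_0=r_0(d)>0$ and orthonormal coordinates $(s,t,\dots)$, centered on the wall, such that the halves $\{\pm s>0\}$ of $[-r_0,r_0]^d$ lie in $C_\pm$. The coordinate $t$ exists because $d\ge2$. The centroids satisfy $|c_+-c_-|\le R$.

Distinct balls give disjoint pairs $(C_+,C_-)$. There are at least $\theta n$ pairs, with $\theta=(16R)^{-d}/2$.

**Mixing across a wall.** Fix an integer $J$ such that $J2^{d-1}(r_0/2)^{d+1}\ge9R$. For $N/n$ large, we can choose $r\in[r_0/2,r_0]$ such that $2^{d-2-J}r^d$ is a multiple of $n/N$. Set $A=J2^{d-1}r^{d+1}$, so that $A\ge9R$.

For $1\le j\le J$, consider the part of $[-r,r]^d$ where $2^{-j}r<|s|\le2^{1-j}r$. The signs of $s$ and $t$ split it into four boxes of volume $2^{d-2-j}r^d$. Define $\xi_2=2^{j-J}\operatorname{sign}(t)$ on these boxes, and $\xi_2=0$ elsewhere in $C_+\cup C_-$. Define $\xi_1=\pm(1-\xi_2^2)^{1/2}$ on $C_\pm$.

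Let $e_s,e_t$ be the first two coordinate vectors. Integrating over $C_+\cup C_-$ and using the symmetries of the boxes, we get
$$\int\xi_1=\int\xi_2=0,\qquad\int x\,\xi_2=2^{-J}A\,e_t,\qquad\int x\,\xi_1=c_+-c_--\beta e_s,$$
where
$$0\le\beta=\int|s|(1-|\xi_1|)\le\int|s|\,\xi_2^2\le4^{1-J}A.$$
Therefore
$$\Big|\int x\,\xi_1\Big|^2+\Big|\int x\,\xi_2\Big|^2-|c_+-c_-|^2\ge4^{-J}(A^2-8RA)\ge9R^24^{-J}.\tag{0.6}$$

Index the standard basis of $\mathbb R^n$ by the cells. On an unpaired cell, let $v(x)$ be the basis vector of that cell. On a pair, let $v(x)$ be a unit vector in the span of the two basis vectors such that
$$vv^\top=\frac12\begin{pmatrix}1+\xi_1&\xi_2\\ \xi_2&1-\xi_1\end{pmatrix}.$$
Then $\int_Qvv^\top=\mathrm{Id}$. Return to the original coordinates, and set $Y_k=\int_Qx_k\,vv^\top dx$ and
$$\mathcal E'=\sum_k\int_Q|(x_k-Y_k)v(x)|^2dx=\int_Q|x|^2dx-\sum_k\operatorname{tr}Y_k^2.$$

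An unpaired cell contributes $|c_j|^2$ to $\sum_k\operatorname{tr}Y_k^2$. A pair contributes
$$\frac12\Big(|c_++c_-|^2+\Big|\int x\,\xi_1\Big|^2+\Big|\int x\,\xi_2\Big|^2\Big).$$
Since $\mathcal E=\int_Q|x|^2dx-\sum_j|c_j|^2$, (0.6) yields $\mathcal E'\le\mathcal E-\gamma_dn$ with $\gamma_d=\frac92\theta R^24^{-J}$.

**Back to the finite population.** We can take $v$ constant, equal to $v_p$, on each of finitely many pieces $Q_p$ whose volumes are multiples of $n/N$. Assign $(N/n)\operatorname{vol}(Q_p)$ units to piece $p$, and write $p(i)$ for the piece of unit $i$.

The vectors $u_i=\sqrt{n/N}\,v_{p(i)}$ define an equally weighted determinantal design with the announced block structure. With the dilated summaries, (0.2) gives
$$n^{1+2/d}\Delta\le\frac nN\sum_{i,k}|(V_{ik}-Y_k)v_{p(i)}|^2,\tag{0.7}$$
because the two sides differ by $\sum_k\operatorname{tr}(Y_k-\sum_iV_{ik}E_i)^2$.

The right-hand side of (0.7) is linear in the assignment. An optimal coupling of the summaries with Lebesgue measure on $Q$ gives a fractional assignment. By Minkowski's inequality, its value is at most $(\sqrt{\mathcal E'}+n^{1/2+1/d}w)^2$. By integrality of the transportation polytope, some true assignment does at least as well. Dividing by $n^{1+2/d}$ ends the proof. ∎

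### 6.2 Tools for the lower bounds

**Spectral calculus for a strongly Rayleigh design.** Let $\mathbf 1=(1,\dots,1)\in\mathbb R^N$. Call *eigenvalues* of $a\in\mathbb R^N$ the $n$ roots $\lambda_j(a)$ of $t\mapsto g(t\mathbf 1-a)$. They are real by the strong Rayleigh property. They are nonnegative when $a\ge0$ coordinatewise, because $g$ is homogeneous with nonnegative coefficients. Set
$$p_k(a)=\sum_j\lambda_j(a)^k,\qquad p_+(a)=\sum_j\lambda_j(a)_+.$$
By Newton's identities, $p_k$ is a homogeneous polynomial of degree $k$. Let $T$ be the symmetric trilinear form with $T(a,a,a)=p_3(a)$.

We use the Helton-Vinnikov theorem, in the form given by Lewis, Parrilo and Ramana (2005). *If a real form $p(t,r,s)$ of degree $n$ has $p(1,0,0)=1$ and is real-rooted in $t$ for all real $r,s$, then $p=\det(t\,\mathrm{Id}+rA+sB)$ for some real symmetric $n\times n$ matrices $A,B$.*

Apply it to $g(t\mathbf 1+ra+sb)$ and call $(A,B)$ a *model* of $(a,b)$. Then $t\mathbf 1+ra+sb$ and $t\,\mathrm{Id}+rA+sB$ have the same eigenvalues.

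For an eigenvalue $\ell$ of $b$, of multiplicity $n_\ell$, let $m_\ell^b(a)$ be the residue at $t=\ell$ of $\partial_ag(t\mathbf 1-b)/g(t\mathbf 1-b)$. Here $\partial_a$ is the directional derivative, so $m_\ell^b$ is linear on the whole of $\mathbb R^N$. In any model, $m_\ell^b(a)=\operatorname{tr}(A\Pi_\ell)$, where $\Pi_\ell$ is the spectral projection of $B$. Hence $m_\ell^b(a)\ge0$ for $a\ge0$. With sums over distinct eigenvalues, the model also gives
$$\sum_\ell m_\ell^b(a)=p_1(a),\qquad m_\ell^b(\mathbf 1)=n_\ell,\qquad m_\ell^b(b)=\ell n_\ell,\tag{0.8}$$
$$T(a,y\mathbf 1-b,y\mathbf 1-b)=\sum_\ell m_\ell^b(a)(y-\ell)^2,\tag{0.9}$$
$$\sum_\ell m_\ell^b(a)_+\le p_+(a),\qquad\sum_\ell\frac{m_\ell^b(a)^2}{n_\ell}\le p_2(a).\tag{0.10}$$
In particular, $T(a,b,b)\ge0$ for $a\ge0$, $T(\mathbf 1,b,b)=p_2(b)$ and $T(a,\mathbf 1,\mathbf 1)=p_1(a)$.

Now expand in $s$, to second order, the identity
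$$\sum_j\log(1+s\lambda_j(b))=\log E\exp\sum_i\eta_i\log(1+sb_i).$$
We find $p_1(b)=\sum_i\pi_ib_i$ and, with $(\varepsilon_i)$ the standard basis of $\mathbb R^N$,
$$\operatorname{Var}\sum_i\eta_ib_i=\sum_i\pi_ib_i^2-p_2(b)=\sum_iT(\varepsilon_i,b_i\mathbf 1-b,b_i\mathbf 1-b).\tag{0.11}$$

**Passing to the reference density.** Set $b^k=(V_{ik})_{i\le N}$. Choose a random pair $(\iota,U)$ such that $P(\iota=i)=\pi_i/n$, $U$ has density $\mu$, and $E|U-V_\iota|^2=w^2$. Given $(\iota,U)$, draw $L_1,\dots,L_d$ independently, with $L_k=\ell$ with probability $m_\ell^{b^k}(\varepsilon_\iota)/\pi_\iota$.

By (0.9) and (0.11), $\Delta=E|V_\iota-L|^2$. Set $D_k=E(U_k-L_k)^2$ and $D=\sum_kD_k$. Each $D_k$ is positive, since $U_k$ is continuous and $L_k$ is discrete. Minkowski's inequality gives
$$(\sqrt\Delta+w)^2\ge D,$$
so it suffices to bound $D$ from below.

Call *state* a vector $a\ge0$ with $p_1(a)=1$. The vector $a(x)=E[\varepsilon_\iota/\pi_\iota\mid U=x]$ is a state, and it is bounded in $x$. Moreover,
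$$E\,a(U)=\mathbf 1/n,\qquad P(L_k=\ell\mid U)=m_\ell^{b^k}(a(U)).\tag{0.12}$$

**A one-dimensional inequality.** In the scalar case, the next lemma is the free Cramér-Rao inequality of Voiculescu (1993).

**Lemma 0.1.** *Let $T$ be any symmetric trilinear form on a finite-dimensional real vector space, and let $\mathbf 1,b$ be two vectors. Let $\rho$ be a bounded, measurable, compactly supported function from $\mathbb R$ to this space, with $T(\rho(y),c,c)\ge0$ for all $y$ and $c$. Set $\sigma=\int\rho$. Then, for all real $\alpha$,*
$$\int T(\rho,y\mathbf 1-b,y\mathbf 1-b)\,dy+\frac{\pi^2\alpha^2}3\int T(\rho,\rho,\rho)\,dy\ge\alpha\,T(\sigma,\sigma,\mathbf 1).$$

*Proof.* Write $\tilde f(y)=\mathrm{p.v.}\int f(y')(y-y')^{-1}dy'$. Bounded real functions with compact support satisfy
$$\int(f_1\tilde f_2+\tilde f_1f_2)=0,\qquad\int y\,(f_1\tilde f_2+\tilde f_1f_2)=\int f_1\int f_2,$$
$$\int(f_1\tilde f_2\tilde f_3+\tilde f_1f_2\tilde f_3+\tilde f_1\tilde f_2f_3)=\pi^2\int f_1f_2f_3.$$
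The first two identities follow by symmetrizing in $(y,y')$. For the third, $\prod_j(f_j+i\tilde f_j/\pi)$ belongs to the Hardy space $H^1$ of the upper half-plane. Its integral vanishes, and we take the real part.

Applied coordinatewise, these identities give
$$\int T(\rho,\tilde\rho,b)=0,\qquad\int y\,T(\rho,\tilde\rho,\mathbf 1)=\frac12T(\sigma,\sigma,\mathbf 1),\qquad\int T(\rho,\tilde\rho,\tilde\rho)=\frac{\pi^2}3\int T(\rho,\rho,\rho).$$
It remains to expand $\int T(\rho,c,c)\ge0$ with $c=y\mathbf 1-b-\alpha\tilde\rho$. ∎

### 6.3 Proof of Proposition 0.2

Set $M=\int\mu^3$.

**Determinantal designs.** We first prove a finite-dimensional analogue of the Lieb-Thirring inequality of Laptev and Weidl (2000), and then follow their induction on the dimension. For Hermitian matrices $W,B$ and $\gamma\ge3/2$, we claim that
$$\int\operatorname{tr}\big(W-(y-B)^2\big)_+^\gamma dy\le\int\operatorname{tr}(W-y^2)_+^\gamma dy=\operatorname{tr}W_+^{\gamma+1/2}\int(1-y^2)_+^\gamma dy.\tag{0.13}$$

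Take first $\gamma=3/2$ and call $F$ the left-hand side. Apply Lemma 0.1 on Hermitian matrices, with $T(X,Y,Z)=\operatorname{Re}\operatorname{tr}XYZ$, $\rho=(W-(y-B)^2)_+^{1/2}$ and $\alpha=1/\pi$. We have $\int\operatorname{tr}\rho^3=F$ and $\int\operatorname{tr}\rho\,(y-B)^2=\operatorname{tr}\sigma W-F$. Since $\sigma$ is positive semidefinite,
$$\frac23F\le\operatorname{tr}\sigma W_+-\frac1\pi\operatorname{tr}\sigma^2\le\frac\pi4\operatorname{tr}W_+^2.$$
This is (0.13), because $\int(1-y^2)_+^{3/2}dy=3\pi/8$. For $\gamma>3/2$, replace $W$ by $W-s$ and integrate against $s^{\gamma-5/2}ds$ on $(0,\infty)$, as in Aizenman and Lieb (1978).

For a determinantal design, $g(z)=\det\sum_iz_iE_i$ by the Cauchy-Binet formula. So $\hat c=\sum_ic_iE_i$ provides a model for all vectors $c$ at once. Set $B_k=\sum_iV_{ik}E_i$ and $\Lambda(x)=\sum_k(x_k-B_k)^2$. Apply (0.13) to $x_1,x_2,\dots,x_d$ in turn, with $\gamma=3/2,2,5/2,\dots$ For $t>0$, this gives
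$$\int\operatorname{tr}(t-\Lambda(x))_+^{3/2}dx\le nC_d\,t^{(d+3)/2}.$$

By (0.9) and (0.12), $D=\int\mu(x)\operatorname{tr}[\hat a(x)\Lambda(x)]dx$, where $\hat a(x)$ is positive semidefinite with trace one. Hölder's inequality then yields
$$t-D\le\int\mu(x)\Big(\operatorname{tr}(t-\Lambda(x))_+^{3/2}\Big)^{2/3}dx\le M^{1/3}(nC_d)^{2/3}\,t^{1+d/3}.$$
Choosing $t=(d+3)D/d$ gives $D\ge\kappa_dn^{-2/d}M^{-1/d}$.

**Strongly Rayleigh designs in the plane.** Set
$$\rho(x)=\mu(x)a(x),\qquad\sigma(x_2)=\int\rho(x)\,dx_1,\qquad Z=\int p_2(\sigma(x_2))\,dx_2.$$
Since $a(x)$ is a state, $p_3(\rho(x))\le\mu(x)^3$. Apply Lemma 0.1 in $x_1$ and integrate over $x_2$. We get $D_1+\pi^2\alpha^2M/3\ge\alpha Z$ for all $\alpha$, that is,
$$D_1\ge\frac{3Z^2}{4\pi^2M}.$$

Now let $\ell$ range over the eigenvalues of $b^2$. By (0.8) and (0.12), $\phi_\ell(y)=(n/n_\ell)\,m_\ell^{b^2}(\sigma(y))$ is a probability density. Set $v_\ell=\int(y-\ell)^2\phi_\ell$, so that $D_2=\sum_\ell(n_\ell/n)v_\ell$. By the Cauchy-Schwarz inequality,
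$$t-v_\ell\le\int\phi_\ell\,\big(t-(y-\ell)^2\big)_+\le\Big(\frac{16}{15}t^{5/2}\int\phi_\ell^2\Big)^{1/2}.$$
With $t=5v_\ell$, this is the classical Hodges-Lehmann bound $\int\phi_\ell^2\ge3/(5\sqrt{5v_\ell})$. Then (0.10) and Jensen's inequality give
$$Z\ge\frac1n\sum_\ell\frac{n_\ell}n\int\phi_\ell^2\ge\frac3{5n\sqrt{5D_2}}.$$
Therefore $D_1D_2\ge27/(500\pi^2n^2M)$, and $D\ge2\sqrt{D_1D_2}\ge\kappa_2n^{-1}M^{-1/2}$. ∎

### 6.4 Proof of Proposition 0.3

We extend Holevo's (1973) bound to the states of a strongly Rayleigh design. We then run the argument that Nayak (1999) used for quantum random access codes. The difficulty is that three vectors need not have a common model.

**Holevo's bound.** The entropy of a state $a$ is $S(a)=-\sum_j\lambda_j(a)\log\lambda_j(a)$, which lies in $[0,\log n]$. Let $a$ be a random state with mean $\bar a$, and let $b\in\mathbb R^N$. We claim that
$$S(\bar a)-E\,S(a)\ge E\,\mathrm{KL}\big(m^b(a)\,\|\,m^b(\bar a)\big),\tag{0.14}$$
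where $m^b(a)$ is the probability vector $(m_\ell^b(a))_\ell$ and KL is the Kullback-Leibler divergence.

We use Frenkel's (2023) formula, in the form of Hirche and Tomamichel (2024, Corollary 2.3). *For positive semidefinite matrices $A,\bar A$ of trace one,*
$$\operatorname{tr}A(\log A-\log\bar A)=\int_1^\infty\Big(\frac{\operatorname{tr}(A-s\bar A)_+}s+\frac{\operatorname{tr}(\bar A-sA)_+}{s^2}\Big)ds.$$

If 0 is an eigenvalue of $\bar a$, then $m_0^{\bar a}(a)$ is nonnegative and has mean zero by (0.8), so it vanishes almost surely. In a model of $(a,\bar a)$, the formula thus reads
$$-S(a)-\sum_{\ell>0}m_\ell^{\bar a}(a)\log\ell=\int_1^\infty\Big(\frac{p_+(a-s\bar a)}s+\frac{p_+(\bar a-sa)}{s^2}\Big)ds.$$
By linearity of $m^{\bar a}$ and (0.8), the left-hand side has expectation $S(\bar a)-E\,S(a)$.

On the right-hand side, apply (0.10) to $a-s\bar a$ and to $\bar a-sa$. Each application needs a model of two vectors only. By linearity of $m^b$, the resulting lower bound is Frenkel's integral for the diagonal matrices with entries $m^b(a)$ and $m^b(\bar a)$. That integral is their Kullback-Leibler divergence. This proves (0.14).

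**Revealing the coordinates one by one.** Set $a_k=E[a(U)\mid U_1,\dots,U_k]$. By (0.12), $S(a_0)=\log n$, and the law of $L_k$ given $U_1,\dots,U_j$ is $m^{b^k}(a_j)$.

Apply (0.14) to $a_k$ and $b^k$, conditionally on $U_{<k}=(U_1,\dots,U_{k-1})$, and take expectations. The right-hand side becomes a conditional mutual information:
$$E\,S(a_{k-1})-E\,S(a_k)\ge I(U_k;L_k\mid U_{<k})\ge H(U_k\mid U_{<k})-\frac12\log(2\pi eD_k).$$
The last step uses $H(U_k\mid L_k,U_{<k})\le H(U_k-L_k)$ and the maximal entropy of the Gaussian law. The terms $H(U_k\mid U_{<k})$ are finite, since each is bounded above and their sum $H(\mu)$ is finite.

Sum over $k$, and use $S(a_d)\ge0$ and the concavity of the logarithm:
$$\log n\ge H(\mu)-\frac d2\log\frac{2\pi eD}d.$$
This is the required bound on $D$. ∎

### 6.5 Proof of Proposition 0.4

Let $\mu$ be uniform on the cube. The classical matching bounds are $E[w^2]=O(\log N/N)$ for $d=2$ and $E[w^2]=O(N^{-2/d})$ for $d\ge3$ (Ajtai, Komlós and Tusnády, 1984; Talagrand, 1994). So $n^{1/d}w=o_P(1)$, and (0.3) gives $n^{2/d}\Delta^{\rm st}\to s_d$ in probability. In view of Propositions 0.1 to 0.3, it remains to check that $s_d\le dG_d$.

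Fix a lattice of covolume one. Cut the dilated cube $Q$ into a grid of cubes with side in $[1,2]$, and call *rim* the union of those touching its boundary. Keep the Voronoi cells of the lattice that lie in $Q$ and avoid the rim. The rest of $Q$ has integer volume $O(n^{1-1/d})$ and lies within bounded distance of the rim.

Attach each remaining point to a nearest rim cube. This gives pieces of bounded diameter and of volume at least one. Since $d\ge2$, the adjacency graph of the rim cubes has a spanning tree.

Go from the leaves to the root. Cut each piece, together with the leftovers of its children, into sets of volume one and a leftover of volume less than one. Take this leftover from the piece itself. Nothing is left at the root, and all the sets have bounded diameter, so they cost $O(n^{1-1/d})$ in total. Hence $s_d$ is at most the second moment of the Voronoi cell. ∎

### 6.6 Proof of Proposition 0.5

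Let $\mu$ be the standard Gaussian density. Proposition 0.3 gives $\sqrt{\Delta^{\rm SR}}\ge\sqrt d\,n^{-1/d}-w$. By (0.3), it suffices to prove that $\limsup q_n^2/d\le e^{-2\varrho}$ and that $w^2=o_P(d)$.

Fix $\delta\in(0,1)$. Let $\nu$ be the empirical measure of $m$ independent $\mathcal N(0,(1-\delta)\mathrm{Id})$ vectors, and let $\nu'=\nu*\mathcal N(0,\delta\,\mathrm{Id})$. Assume that $\liminf\log m/d>\frac12\log(1/\delta)$. The soft covering lemma (Han and Verdú, 1993; Cuff, 2013) states that the expected total variation distance between $\nu'$ and $\mu$ then goes to zero.

We have $W_2^2(\nu',\mu)\le2\int|x|^2\,d|\nu'-\mu|$ and $E\int|x|^4\,d(\nu'+\mu)=O(d^2)$. So the Cauchy-Schwarz inequality gives $E\,W_2^2(\nu',\mu)=o(d)$. Since $W_2^2(\nu,\nu')\le\delta d$,
$$W_2(\nu,\mu)\le\sqrt d\,\big(\sqrt\delta+o_P(1)\big).$$

Taking $m=n$ and letting $\delta$ decrease to $e^{-2\varrho}$ bounds $q_n$. Taking $m=N$, with the vectors $\sqrt{1-\delta}\,V_i$, gives
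$$w/\sqrt d\le\sqrt\delta+1-\sqrt{1-\delta}+o_P(1)$$
for every $\delta\in(0,1)$. Hence $w^2=o_P(d)$. ∎
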